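\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\textsf{T}}

\title{\LARGE \bf
Exact Stabilizability Conditions and Control Synthesis\\ for Bilevel Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In bilevel linear model predictive control (BiMPC), a leader announces a sequence of inputs to a follower whose own linear MPC is fixed. The existing synthesis theorem for this model gives a sufficient condition for stabilizability and certifies an ellipsoid around the origin. This paper gives a necessary and sufficient condition for local uniform asymptotic stabilizability, for any horizon and any compact polytopic constraints that contain the origin. When it holds, we construct a Lyapunov constraint that makes BiMPC recursively feasible and convergent from every state that any leader could steer to the origin, at any prescribed exponential rate slower than the optimal one. Finite mixed-integer versions of the constraint exhaust this region. Next, for constraints with the origin in their interior, we derive a rank test that weakens the existing condition and is exact for leaders whose announcements vanish with the state. It is exact for all leaders if the horizon is one and the follower's input weight has no cross term. Lastly, we prove that local stabilizability is undecidable once a cross term or any fixed longer horizon is allowed. This is so even with horizon two, identity weights, box constraints, and a scalar leader input.
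\end{abstract}

\section{Introduction}

Layered model predictive control (MPC) schemes differ in which layers the engineer may design. Hierarchical MPC \cite{scattolini2009} designs all of them together. In bilevel linear MPC (BiMPC), introduced by Mintz, Cabrera, Pedrasa, and Aswani \cite{mintz2016}, a follower runs a given lower-level linear MPC (LoMPC), and only the leader is designed. The leader announces its inputs over the horizon, the follower responds optimally, and both apply their first input.

Theorem 1 of \cite{mintz2016} shows that BiMPC is stabilizable if a matrix pair built from the follower's Riccati recursion is stabilizable. It enforces stability with a quadratic Lyapunov constraint, in the manner of \cite{mhaskar2006}. The proof uses a leader that announces zero for all future inputs, on an ellipsoid where the follower's response to this announcement is the unconstrained one. This leaves open which systems can be stabilized, from which states, and how fast.

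Later work has studied other ways for the leader to act. Thirugnanam and Sreenath \cite{thirugnanam2025} select incentives for convex lower-level controllers that the leader can query. Moriyasu, Amo Alonso, and Pavone \cite{moriyasu2026} let the leader choose the references of a tracking MPC. Under a nonsingularity condition their leader can induce every feasible input sequence, so that stability is inherited from centralized MPC, and they also give sufficient conditions for move-blocked designs. The leader of \cite{mintz2016} need not have such authority, because its input is bounded and may have lower dimension than the follower's. On the negative side, L\"ofberg \cite{lofberg2026} proved that \emph{global} stability of a single linear MPC is undecidable. \emph{Local} stability of a single linear MPC is an eigenvalue test when the origin is interior to the constraints.

This paper characterizes stabilizability in the model of \cite{mintz2016}. Theorem \ref{thm:main} gives a necessary and sufficient condition, along with a design that has the largest possible region of attraction and a decay rate arbitrarily close to optimal. The condition asks that one test in a sequence of finite polyhedral tests succeed. When the origin is interior to the constraints, Theorem \ref{thm:rank} gives a single rank test that strictly weakens the hypothesis of \cite{mintz2016}, and identifies cases where this test is exact. Theorem \ref{thm:undec} shows that no terminating test is exact in general, even locally and with the origin interior. The reason is that an announcement that is never carried out can saturate the follower's plan while the state stays arbitrarily small.

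Several of our tools are known. We decompose LoMPC by active sets as in explicit MPC \cite{bemporad2002}. Finite-step contraction tests and the stabilizability radius come from work on switched and nonlinear systems \cite{fiacchini2014,jungers2017,noroozi2019}, and our Lyapunov function combines the extremal construction used for switched systems \cite{jungers2017} with a variable horizon \cite{michalska1993}. The rank test uses the feedforward recursion of preview control \cite{tomizuka1975}. The link between matrix mortality and decay under switching is also known \cite{tsitsiklis1997,jungers2017}. Our contribution there is a convex follower that forces a leader with a continuum of inputs to choose between exactly two matrices.

We first recall the model and give two examples of what announcements can do. Next, we prove the exact condition and the synthesis result. We then derive the rank test, and finish with the undecidability theorem.

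\section{Formulation of Bilevel Linear MPC}

The plant is $\xi_+ = A\xi + B\nu$, with state $\xi = (x,y)\in\mathbb{R}^p$, input $\nu = (u,w)$, and $B = \begin{bmatrix}B_1 & B_2\end{bmatrix}$. The leader chooses $u$ and the follower chooses $w$. The sets $\mathcal{X},\mathcal{Y},\mathcal{U},\mathcal{W}$ and $\mathcal{Y}_\Omega\subseteq\mathcal{Y}$ are compact polytopes that contain the origin, described by inequalities with nonzero normals. We write $\mathcal{S} = \mathcal{X}\times\mathcal{Y}$, $\langle N\rangle = \{0,\ldots,N-1\}$, and $[N] = \{1,\ldots,N\}$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

Let $U,V,P,Q,R$ be positive semidefinite, and let
\begin{equation}
W = \begin{bmatrix}W_1 & \Phi\\ \Phi^\T & W_2\end{bmatrix}
\end{equation}
with $W_2$ positive definite. Put $\boldsymbol\xi = (\xi_1,\ldots,\xi_N)$, $\mathbf{u} = (u_0,\ldots,u_{N-1})$, and $\mathbf{w} = (w_0,\ldots,w_{N-1})$. LoMPC is the problem $\mathbf{P}_L(\xi_0,\mathbf{u})$ given by
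\begin{equation}
\begin{aligned}
\min_{\boldsymbol\xi,\mathbf{w}}\ & \xi_N^\T U\xi_N + \textstyle\sum_{n=0}^{N-1}(\xi_n^\T V\xi_n + \nu_n^\T W\nu_n)\\
\text{s.t. } & \xi_{n+1} = A\xi_n + B\nu_n \text{ for } n\in\langle N\rangle\\
& y_n\in\mathcal{Y},\ w_n\in\mathcal{W} \text{ for } n\in\langle N\rangle,\quad y_N\in\mathcal{Y}_\Omega
\end{aligned}
\end{equation}
and BiMPC is the problem $\mathbf{P}_B(\xi_0)$ given by
\begin{equation}
\begin{aligned}
\min_{\boldsymbol\xi,\mathbf{u},\mathbf{w}}\ & \xi_N^\T P\xi_N + \textstyle\sum_{n=0}^{N-1}(\xi_n^\T Q\xi_n + \nu_n^\T R\nu_n)\\
\text{s.t. } & (\boldsymbol\xi,\mathbf{w})\in\arg\min\mathbf{P}_L(\xi_0,\mathbf{u})\\
& h(\xi_0,\boldsymbol\xi)\leq 0\\
& x_n\in\mathcal{X},\ u_n\in\mathcal{U} \text{ for } n\in\langle N\rangle,\quad x_N\in\mathcal{X}
\end{aligned}
\end{equation}
where $h$ is to be designed and may take the value $+\infty$. Only $\nu_0$ is applied, so $u_1,\ldots,u_{N-1}$ do not bind the leader. We write $\xi_n$ for predicted states and $\xi(t)$ for closed-loop states. In \cite{mintz2016}, $\mathcal{Y}_\Omega$ is also robustly invariant under some feedback $w = K_L\xi$, for all $x\in\mathcal{X}$ and $u\in\mathcal{U}$. Our positive results do not need this, and every instance we construct satisfies it with $K_L = 0$.

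After the states are eliminated, the cost of LoMPC is strictly convex in $\mathbf{w}$. We call an announcement $\mathbf{u}\in\mathcal{U}^N$ \emph{admissible} at $\xi_0$ if LoMPC is feasible and its unique solution has $x_0,\ldots,x_N\in\mathcal{X}$. Let $\mathcal{G}\subseteq\mathcal{S}\times\mathcal{S}$ be the set of pairs $(\xi_0,\xi_1)$ produced by admissible announcements. An announcement is \emph{silent} if it is admissible at $\xi_0 = 0$ and produces $\xi_1 = 0$. The zero announcement is silent, so $(0,0)\in\mathcal{G}$.

A \emph{path} in a set of pairs is a sequence $\xi(0),\xi(1),\ldots$ whose consecutive pairs lie in that set, and its length is its number of steps. Define
\begin{equation}
\mathcal{D} = \{\xi : \xi \text{ starts a path in } \mathcal{G} \text{ with } \xi(t)\to 0\}.
\end{equation}
This set contains the region of attraction of every leader that makes admissible announcements, with or without memory.

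We say BiMPC is \emph{stabilizable} if there are $h$, $r_0>0$, and a class-$\mathcal{KL}$ function $\beta$ such that, from every $\xi(0)\in\mathcal{S}$ with $\|\xi(0)\|\leq r_0$, BiMPC has a minimizer at each step and every closed-loop trajectory satisfies
\begin{equation}
\label{eqn:kl}
\|\xi(t)\|\leq\beta(\|\xi(0)\|,t) \text{ for } t\geq 0.
\end{equation}
This is local uniform asymptotic stability, which is the property that the quadratic constraint of \cite{mintz2016} enforces.

\section{Announcement Examples}
\label{section:examples}

The future entries of $\mathbf{u}$ can act as additional inputs, and they can also change the follower's feedback gain. Both examples have $N = 2$, $\mathcal{Y}_\Omega = \mathcal{Y}$, and follower cost $|y_2|^2 + |w_0|^2 + |w_1|^2$. In both, the constraints on $y_1,y_2$ are redundant when $\xi_0\in\mathcal{S}$.

\subsection{Example with Small Announcements}

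Let $x = (z,s)$, and consider the plant
\begin{equation}
\label{eqn:ex1}
z_+ = 2z + w,\qquad s_+ = w,\qquad y_+ = s + u
\end{equation}
with $|z|,|u|\leq 2$, $|s|,|w|\leq 1$, and $|y|\leq 3$. Since $y_2 = w_0 + u_1$, the follower chooses $w_0 = -u_1/2$ and $w_1 = 0$. Hence $z_1 = 2z_0 - u_1/2$. If $u_1 = 0$, as in \cite{mintz2016}, then no choice of $u_0$ stabilizes $z$. But $\mathbf{u} = (0,4z_0)$ brings the state to the origin in three steps when $|z_0|\leq 1/2$.

For $1/2<|z_0|<1$, the announcement $(0,2\,\mathrm{sign}\,z_0)$ is admissible and doubles $1-|z|$. For $|z_0|\geq 1$ we always have $|z_1|\geq 1$. Thus $\mathcal{D} = \{\xi\in\mathcal{S} : |z|<1\}$, which is not closed.

\subsection{Example with Large Announcements}

Let $\mathrm{sat}$ be the projection onto $[-1,1]$, and define
\begin{equation}
\label{eqn:phi}
\phi(\tau) = \min_{|b|\leq 1}\,(\tau+b)^2 + b^2,\quad f(\tau) = \tau - \mathrm{sat}(\tau/2).
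\end{equation}
The minimizer is $b = -\mathrm{sat}(\tau/2)$, the function $\phi$ is convex with derivative $2f$, and $f$ is $1$-Lipschitz. For $|v|\leq 1$ we have
\begin{equation}
\label{eqn:gate}
f(v+u) + f(v-u) = \begin{cases} v & \text{if } |u|\leq 1\\ 2v & \text{if } |u|\geq 3.\end{cases}
\end{equation}
Now let $y = (y',y'')$ and $w = (a,b',b'')$, and consider
\begin{equation}
\label{eqn:ex2}
\begin{gathered}
x_+ = \tfrac{12}{5}x + a\\
y'_+ = x + b' + u,\qquad y''_+ = x + b'' - u
\end{gathered}
\end{equation}
with $|x|\leq 1$, $\|w\|\leq 1$, $|u|\leq 4$, and $\|y\|\leq 9$. The follower sets $b'_0 = b''_0 = a_1 = 0$. After minimizing over $b'_1,b''_1$, its stationarity condition for $a_0$ is
\begin{equation}
f(x_1+u_1) + f(x_1-u_1) + a_0 = 0.
\end{equation}
For small $x_0$, (\ref{eqn:gate}) gives $x_1 = \frac{6}{5}x_0$ whenever $|u_1|\leq 1$, so small announcements cannot stabilize this system. In contrast, the constant announcement $(0,4)$ gives $x_1 = \frac{4}{5}x_0$ and $y'_1 = y''_1 = x_0$. Here the leader stabilizes the plant without ever applying a nonzero input.

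\section{Exact Condition For Stability}

The second example shows that an exact condition must account for all silent announcements, and not only for $\mathbf{u} = 0$. We do this through the active sets of LoMPC.

\subsection{Local Structure of BiMPC}

Eliminate the states, and write LoMPC as the minimization over $\mathbf{w}$ of a quadratic $J(\xi_0,\mathbf{u},\mathbf{w})$ subject to affine constraints $g_i(\xi_0,\mathbf{u},\mathbf{w})\leq 0$ for $i\in[m]$. For $I\subseteq[m]$, define
\begin{equation}
\begin{aligned}
\mathcal{F}_I = \Big\{(\xi_0,\mathbf{u},\mathbf{w}) :\ & \mathbf{u}\in\mathcal{U}^N,\ x_0,\ldots,x_N\in\mathcal{X}\\
& g_i\leq 0 \text{ for } i\in[m]\\
& g_i = 0 \text{ for } i\in I\\
& -\nabla_{\mathbf{w}}J\in\mathrm{cone}\{\nabla_{\mathbf{w}}g_i\}_{i\in I}\Big\}
\end{aligned}
\end{equation}
where $\mathrm{cone}$ denotes the conic hull and $\mathrm{cone}\,\emptyset = \{0\}$. Let $\mathcal{G}_I$ be the image of $\mathcal{F}_I$ under the linear map to $(\xi_0,\xi_1)$, and set
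\begin{equation}
\mathcal{K} = \bigcup_{I:\,(0,0)\in\mathcal{G}_I}\mathrm{cone}\,\mathcal{G}_I,\qquad \mathcal{C} = \mathrm{cone}\,\mathcal{S}.
\end{equation}
Note that $I$ appears in this union only if some silent announcement makes all constraints in $I$ active.

\begin{proposition}
\label{prop:cone}
The sets $\mathcal{F}_I$ and $\mathcal{G}_I$ are polytopes. The union of the $\mathcal{F}_I$ consists of the triples in which $\mathbf{u}$ is admissible at $\xi_0$ and $\mathbf{w}$ is the response, and so $\mathcal{G} = \bigcup_I\mathcal{G}_I$. The set $\mathcal{K}$ is a finite union of polyhedral cones. There is a $\delta>0$ such that $\mathcal{G}$ agrees with $\mathcal{K}$, and $\mathcal{S}$ agrees with $\mathcal{C}$, on the closed balls of radius $\delta$ about the origin.
\end{proposition}

\begin{proof}
The gradient $\nabla_{\mathbf{w}}J$ is linear and each $\nabla_{\mathbf{w}}g_i$ is constant. So $\mathcal{F}_I$ is a polyhedron, and it lies in the bounded set $\mathcal{S}\times\mathcal{U}^N\times\mathcal{W}^N$. The KKT conditions characterize optimality for a convex quadratic program, which gives the second claim. A polytope that contains the origin generates the cone defined by its inequalities that are tight at the origin, and it agrees with this cone near the origin. Each of the finitely many $\mathcal{G}_I$ that miss the origin also misses a ball around it. The remaining claims follow.
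\end{proof}

For $T\geq 1$, let $\alpha_T$ be the infimum of all $\alpha\geq 0$ such that every $\xi\in\mathcal{C}$ starts a path of length $T$ in $\mathcal{K}$ with $\|\xi(T)\|\leq\alpha\|\xi\|$, where $\inf\emptyset = \infty$. By analogy with the stabilizability radius of \cite{jungers2017}, define
\begin{equation}
\sigma = \inf_{T\geq 1}\alpha_T^{1/T}.
\end{equation}
It suffices to consider $\|\xi\| = 1$, so the statement $\alpha_T<1$ is a quantified combination of linear inequalities. For rational data and a given $T$, it can be decided by Fourier--Motzkin elimination. Our next result transfers contraction from $\mathcal{K}$ to $\mathcal{G}$, which requires a bound on the intermediate states.

\begin{proposition}
\label{prop:local}
Suppose $\theta\in(0,1)$ and $\alpha_T<\theta^T$. Then there are $c\geq 1$ and $r>0$ such that every $\xi\in\mathcal{S}$ with $\|\xi\|\leq r$ starts a path of length $T$ in $\mathcal{G}$ with
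\begin{equation}
\label{eqn:block}
\|\xi(t)\|\leq c\theta^t\|\xi\| \text{ for } t\leq T,\quad \|\xi(T)\|\leq\theta^T\|\xi\|.
\end{equation}
\end{proposition}

\begin{proof}
Consider the paths of length $T$ in $\mathcal{K}$ with $\|\xi(0)\| = 1$ and $\|\xi(T)\|\leq\theta^T$. They form a finite union of polyhedra, one for each choice of a facet of the unit cube and of a cone at each step. The projections of these polyhedra onto $\xi(0)$ are polytopes, and by assumption they cover the unit vectors of $\mathcal{C}$. In each polyhedron, fix one path above each vertex of its projection. Convex combinations of these paths stay in that polyhedron and cover its projection. Only finitely many paths were fixed, so a single $c\geq 1$ gives (\ref{eqn:block}) for all unit vectors of $\mathcal{C}$. Scaling gives such a path in $\mathcal{K}$ for every $\xi\in\mathcal{C}$. If $\|\xi\|\leq r = \delta/c$, then it is a path in $\mathcal{G}$ by Proposition \ref{prop:cone}.
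\end{proof}

\subsection{Controller Synthesis}

Fix $\theta,T,c,r$ as in Proposition \ref{prop:local}, and let $(\xi,\ell)\in\mathcal{S}\times[0,\infty)$. For an integer $k\geq T$, a \emph{$k$-certificate} for $(\xi,\ell)$ is a path in $\mathcal{G}$ that starts at $\xi$, has some length $j\in\{0,\ldots,k\}$, and satisfies
\begin{equation}
\label{eqn:cert}
\begin{aligned}
&\|\xi(t)\|\leq\ell\theta^t \text{ for } t\leq j\\
&\|\xi(j)\|\leq\min\{r,\ \ell\theta^j/c\}.
\end{aligned}
\end{equation}
An \emph{$\infty$-certificate} is an infinite path in $\mathcal{G}$ that starts at $\xi$ and has $\|\xi(t)\|\leq\ell\theta^t$ for all $t$. For $T\leq k\leq\infty$, define
\begin{equation}
\begin{aligned}
&L_k(\xi) = \inf\{\ell : (\xi,\ell) \text{ has a $k$-certificate}\}\\
&\mathcal{D}_k = \{\xi\in\mathcal{S} : L_k(\xi)<\infty\}.
\end{aligned}
\end{equation}
We can now state our main result.

\begin{theorem}
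\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[(a)] BiMPC is stabilizable.
\item[(b)] There are $r_0>0$ and $\beta\in\mathcal{KL}$ such that every $\xi\in\mathcal{S}$ with $\|\xi\|\leq r_0$ starts a path in $\mathcal{G}$ that satisfies (\ref{eqn:kl}).
\item[(c)] $\alpha_T<1$ for some $T$, that is, $\sigma<1$.
\end{enumerate}
When these hold, choose any $\theta\in(\sigma,1)$, any $T$ with $\alpha_T<\theta^T$, and any $k$ with $T\leq k\leq\infty$. For $\xi_0\in\mathcal{D}_k$, set
\begin{equation}
\label{eqn:h}
h(\xi_0,\boldsymbol\xi) = L_k(\xi_1) - \theta L_k(\xi_0).
\end{equation}
Then for any $P,Q,R$ we have:
\begin{enumerate}
\item[(i)] From every $\xi(0)\in\mathcal{D}_k$, BiMPC has a minimizer at each step, keeps $\xi\in\mathcal{S}$, $u\in\mathcal{U}$, $w\in\mathcal{W}$, and ensures
\begin{equation}
\label{eqn:decay}
\|\xi(t)\|\leq\theta^tL_k(\xi(0)).
\end{equation}
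Also, $L_k(\xi)\leq c\|\xi\|$ for $\xi\in\mathcal{S}$ with $\|\xi\|\leq r$.
\item[(ii)] $\mathcal{D}_\infty = \mathcal{D}$. For finite $k$, the set $\mathcal{D}_k$ and the sublevel sets of $L_k$ are finite unions of polytopes, and these $\mathcal{D}_k$ increase to $\mathcal{D}$.
\item[(iii)] No leader achieves a rate below $\sigma$: If (b) holds with $\beta(s,t) = Cs\vartheta^t$, then $\vartheta\geq\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Closed-loop trajectories are paths in $\mathcal{G}$, so (a) implies (b). Suppose (b) holds, and pick $0<s\leq\min\{r_0,\delta\}$ with $\beta(s,0)\leq\delta$. By Proposition \ref{prop:cone}, each $\xi\in\mathcal{C}$ with $\|\xi\| = s$ lies in $\mathcal{S}$, and its path from (b) is a path in $\mathcal{K}$. Scaling gives $\alpha_T\leq\beta(s,T)/s$ for all $T$. The right side tends to zero, which proves (c). When $\beta(s,t) = Cs\vartheta^t$, the same bound gives $\sigma\leq C^{1/T}\vartheta$ for all $T$, which proves (iii). It remains to prove (i) and (ii) under (c), because (i) implies (a) with $\beta(s,t) = cs\theta^t$.

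We start with the set $\mathcal{L}_k$ of pairs $(\xi,\ell)$ that have a $k$-certificate. For finite $k$, fixing $j$ and one $\mathcal{G}_I$ for each step makes all requirements linear in $\ell$ and the path. So $\mathcal{L}_k$ is a finite union of projections of polyhedra. It is therefore closed, and the polytope claims in (ii) hold. The set $\mathcal{L}_\infty$ is closed as well: Given a convergent sequence of its points, compactness of $\mathcal{G}$ and a diagonal argument give a subsequence of certificates that converges at each $t$, and the limit certifies the limit point. A certificate stays valid when $\ell$ increases. Hence for every $k$, the infimum defining $L_k$ is attained on $\mathcal{D}_k$, and $L_k$ has closed sublevel sets. Taking $t = 0$ shows $L_k(\xi)\geq\|\xi\|$.

Next we prove the rest of (ii). Concatenating the paths (\ref{eqn:block}) shows that every $\xi\in\mathcal{S}$ with $\|\xi\|\leq r$ starts an infinite path in $\mathcal{G}$ with $\|\xi(t)\|\leq c\theta^t\|\xi\|$. Appending such a path to a finite certificate gives an $\infty$-certificate with the same $\ell$, by the second line of (\ref{eqn:cert}). So $L_\infty\leq L_k$ and $\mathcal{D}_k\subseteq\mathcal{D}_{k+1}\subseteq\mathcal{D}_\infty\subseteq\mathcal{D}$ for finite $k$. Conversely, a path that converges to the origin has $\|\xi(j)\|\leq r$ for some $j$, and its first $j$ steps satisfy (\ref{eqn:cert}) for large $\ell$. Thus each point of $\mathcal{D}$ lies in some $\mathcal{D}_k$ with finite $k$. The path of length zero also shows $L_\infty(\xi)\leq L_k(\xi)\leq c\|\xi\|$ for $\xi\in\mathcal{S}$ with $\|\xi\|\leq r$.

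Now let $\xi_0\in\mathcal{D}_k$ and $\ell = L_k(\xi_0)$. We claim that $(\xi_0,\ell)$ has a $k$-certificate of positive length. If it has one of length zero, then $\|\xi_0\|\leq r$ and $c\|\xi_0\|\leq\ell$, and so the path (\ref{eqn:block}) satisfies (\ref{eqn:cert}) with $j = T\leq k$. This proves the claim. Deleting the first state of such a certificate leaves a $k$-certificate for $(\xi(1),\theta\ell)$. Therefore any admissible announcement that produces its first step is feasible for BiMPC with (\ref{eqn:h}).

The feasible set of BiMPC is compact, by Proposition \ref{prop:cone} and because $L_k$ has closed sublevel sets. So a minimizer exists. Every feasible point has $u_0\in\mathcal{U}$, $w_0\in\mathcal{W}$, and $L_k(\xi_1)\leq\theta L_k(\xi_0)$, and in particular $\xi_1\in\mathcal{D}_k\subseteq\mathcal{S}$. Induction gives recursive feasibility and $\|\xi(t)\|\leq L_k(\xi(t))\leq\theta^tL_k(\xi(0))$.
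\end{proof}

For finite $k$, the feasible set of BiMPC is a finite union of polytopes, and so BiMPC can be written as a mixed-integer quadratic program. The constraint (\ref{eqn:h}) adds at most $k$ copies of the follower's KKT conditions, and $L_k(\xi_0)$ is found first by minimizing $\ell$ over certificates. The bound (\ref{eqn:decay}) only requires feasible points of BiMPC, not optimal ones.

The choice $k = \infty$ is not a finite computation. It attains all of $\mathcal{D}$, and by definition of $L_\infty$ it makes (\ref{eqn:decay}) the smallest bound of the form $\ell\theta^t$ that any leader can meet from $\xi(0)$. In example (\ref{eqn:ex1}) no finite $k$ attains $\mathcal{D}$, since $\mathcal{D}_k$ is closed and $\mathcal{D}$ is not.

\section{Riccati Approach to Testing Stabilizability}

The active set $I = \emptyset$ can be described in closed form. Following \cite{mintz2016}, let $\Lambda_N = U$ and define
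\begin{equation}
\begin{aligned}
&\Theta_n = W_2 + B_2^\T\Lambda_nB_2\\
&\Psi_{n-1} = -\Theta_n^{-1}B_2^\T\Lambda_nA\\
&A_{n-1} = A + B_2\Psi_{n-1}\\
&\Lambda_{n-1} = V + A^\T\Lambda_nA_{n-1}
\end{aligned}
\end{equation}
for $n\in[N]$. Let $\Gamma = \mathbb{I} - B_2\Theta_1^{-1}B_2^\T\Lambda_1$, so that $A_0 = \Gamma A$. We also define $M = \begin{bmatrix}M_0 & \cdots & M_{N-1}\end{bmatrix}$ by
\begin{equation}
\begin{aligned}
&M_0 = \Gamma B_1 - B_2\Theta_1^{-1}\Phi^\T\\
&M_n = -B_2\Theta_1^{-1}B_2^\T A_1^\T\cdots A_{n-1}^\T\Delta_n\\
&\Delta_n = A_n^\T\Lambda_{n+1}B_1 + \Psi_n^\T\Phi^\T
\end{aligned}
\end{equation}
for $n\in[N-1]$, where an empty product is $\mathbb{I}$. Let $\sigma_0$ be the largest modulus of an uncontrollable eigenvalue of $(\Gamma A,M)$, with $\sigma_0 = 0$ if there is none. This pair is stabilizable exactly when $\sigma_0<1$.

\begin{theorem}
\label{thm:rank}
Suppose the origin is interior to $\mathcal{X}$, $\mathcal{Y}$, $\mathcal{Y}_\Omega$, $\mathcal{U}$, and $\mathcal{W}$. Then:
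\begin{enumerate}
\item[(i)] $\sigma\leq\sigma_0$. In particular, BiMPC is stabilizable if $(\Gamma A,M)$ is stabilizable.
\item[(ii)] $(\Gamma A,M)$ is stabilizable if and only if the origin is locally asymptotically stable under some feedback $\mathbf{u} = \kappa(\xi)$ that is admissible near the origin, is continuous at the origin, and has $\kappa(0) = 0$.
\item[(iii)] $\sigma = \sigma_0$ if $\mathrm{rank}\,M = \mathrm{rank}\,B$, or if no silent announcement makes a constraint $g_i$ active. The latter holds if $N = 1$ and $\Phi = 0$. It also holds if $\mathcal{U}$ lies in a sufficiently small ball, with the other data fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
We first solve LoMPC without its inequality constraints. By backward induction, the cost-to-go at stage $n$ is $\xi^\T\Lambda_n\xi + 2\eta_n^\T\xi$ plus a term free of $\xi$, where $\Lambda_n$ is positive semidefinite and $\eta_N = 0$. Indeed, minimizing over $w_n$ gives
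\begin{multline}
w_n = \Psi_n\xi_n - \Theta_{n+1}^{-1}(\Phi^\T + B_2^\T\Lambda_{n+1}B_1)u_n\\
- \Theta_{n+1}^{-1}B_2^\T\eta_{n+1},
\end{multline}
and substituting back gives $\eta_n = A_n^\T\eta_{n+1} + \Delta_nu_n$ for $n\in[N-1]$. Hence $\eta_1 = \sum_{n=1}^{N-1}A_1^\T\cdots A_{n-1}^\T\Delta_nu_n$, and
\begin{equation}
\label{eqn:linear}
\xi_1 = \Gamma A\xi_0 + M\mathbf{u}.
\end{equation}
The unconstrained solution is linear in $(\xi_0,\mathbf{u})$. When $(\xi_0,\mathbf{u})$ is small, it therefore satisfies all state and input constraints strictly, and so $\mathbf{u}$ is admissible and (\ref{eqn:linear}) is the true response. Let $\mathcal{K}_0$ be the subspace of pairs $(\xi_0,\xi_1)$ that satisfy (\ref{eqn:linear}) for some unrestricted $\mathbf{u}$. Proposition \ref{prop:cone} and scaling give $\mathcal{K}_0\subseteq\mathcal{K}$.

By pole placement, there is a $G$ such that $Z = \Gamma A + MG$ has spectral radius $\sigma_0$. Then $\alpha_t\leq\|Z^t\|$ for all $t\geq 1$, and Gelfand's formula proves (i). If $\sigma_0<1$, then $\kappa(\xi) = G\xi$ is a feedback as in (ii).

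Next let $\lambda$ be an uncontrollable eigenvalue. There is a nonzero complex $v$ with $v^*\Gamma A = \lambda v^*$ and $v^*M = 0$, so every path in $\mathcal{K}_0$ satisfies
\begin{equation}
\label{eqn:mode}
|v^*\xi(t)| = |\lambda|^t\,|v^*\xi(0)|.
\end{equation}
Under a feedback as in (ii), a trajectory that starts close enough to the origin keeps $(\xi,\mathbf{u})$ small and converges to zero. It is thus a path in $\mathcal{K}_0$, and choosing $v^*\xi(0)\neq 0$ forces $|\lambda|<1$. This completes (ii). Moreover, if $\xi(0)$ maximizes $|v^*\xi|$ over real $\xi$ with $\|\xi\| = 1$, then (\ref{eqn:mode}) gives $\|\xi(t)\|\geq|\lambda|^t$. So $\mathcal{K}\subseteq\mathcal{K}_0$ implies $\sigma\geq\sigma_0$, and for (iii) it suffices to prove this inclusion.

The columns of $M$ and of $\Gamma A - A$ lie in the range of $B$. If $\mathrm{rank}\,M = \mathrm{rank}\,B$, then $\mathcal{K}_0$ consists of all pairs $(\xi,A\xi + B\nu)$, and so it contains $\mathcal{K}$. If no silent announcement makes a constraint active, then $\mathcal{K} = \mathrm{cone}\,\mathcal{G}_\emptyset$. Points of $\mathcal{F}_\emptyset$ have $\nabla_{\mathbf{w}}J = 0$ and hence satisfy (\ref{eqn:linear}), so again $\mathcal{K}\subseteq\mathcal{K}_0$.

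We showed above that no constraint is active when $\xi_0 = 0$ and $\mathbf{u}$ is small, which covers small $\mathcal{U}$. Finally, let $N = 1$ and $\Phi = 0$, and let $w_0$ be the response to a silent announcement. The state constraints are slack because $\xi_0 = \xi_1 = 0$. So $(1-\tau)w_0$ is feasible for small $\tau\geq 0$, and the derivative of its cost at $\tau = 0$ is $-2w_0^\T W_2w_0$. Optimality forces $w_0 = 0$, and so the input constraints are slack too.
\end{proof}

The hypothesis of \cite[Theorem 1]{mintz2016} is that $(\Gamma A,M_0)$ is stabilizable. It implies the hypothesis of (i), and example (\ref{eqn:ex1}) shows that the converse fails. By (iii), the hypothesis of \cite{mintz2016} is also necessary when the origin is interior, $N = 1$, and $\Phi = 0$. Example (\ref{eqn:ex2}) has $\sigma\leq\frac{4}{5}$ and $\sigma_0 = \frac{6}{5}$, so the inequality in (i) can be strict.

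\section{Limits on Testing Stabilizability}
\label{section:undec}

Checking $\alpha_T<1$ for $T = 1,2,\ldots$ terminates exactly on the stabilizable instances. Here we show that no exact test terminates on all instances.

\subsection{Reduction from Matrix Mortality}

A pair of matrices $F_0,F_1\in\mathbb{Z}^{d\times d}$ is \emph{mortal} if some finite product of them is zero. Cassaigne, Halava, Harju, and Nicolas \cite{cassaigne2014} proved that mortality of such pairs is undecidable for $d = 15$.

Consider an instance with the origin interior to $\mathcal{S}$, whose state has a subvector $z\in\mathbb{R}^d$. We say it \emph{simulates} $F_0,F_1$ if:
\begin{enumerate}
\item[(A)] Every sufficiently small $(\xi_0,\xi_1)\in\mathcal{G}$ has $z_1 = F_0z_0$ or $z_1 = F_1z_0$.
\item[(B)] There are matrices $Z_0,Z_1$ such that $(\xi,Z_i\xi)\in\mathcal{G}$ for all small $\xi$, the $z$-part of $Z_i\xi$ is $F_iz$, and $Z_0^N\xi = 0$ whenever $z = 0$.
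\end{enumerate}

\begin{proposition}
\label{prop:mortal}
If an instance simulates $F_0,F_1$, then $\sigma = 0$ when the pair is mortal and $\sigma\geq 1$ otherwise.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:cone} and scaling, (A) and (B) hold for $\mathcal{K}$ with no restriction on size. If a product of $j$ of the $F_i$ is zero, then the matching product of the $Z_i$ followed by $Z_0^N$ is zero, and so $\alpha_{j+N} = 0$. Conversely, suppose $\sigma<1$. Then every state starts a path in $\mathcal{K}$ that reaches norm less than one. If $z$ starts as an integer vector, then by (A) it stays one, and so it reaches zero. Thus each integer vector is annihilated by some product of the $F_i$. For the standard basis $e_1,\ldots,e_d$, successively choose products $\Pi_i$ with $\Pi_i(\Pi_{i-1}\cdots\Pi_1e_i) = 0$. Then $\Pi_d\cdots\Pi_1 = 0$.
\end{proof}

\subsection{Undecidability of Local Stabilizability}

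Example (\ref{eqn:ex2}) already has two follower gains. The obstacle to (A) is that announcements near $\pm 2$ produce intermediate gains. We exclude these by adding a channel that pushes the state away from the origin unless the announcement is near $0$ or $\pm 4$.

\begin{theorem}
\label{thm:undec}
Fix any $N\geq 1$. No algorithm decides from rational data whether BiMPC with horizon $N$ is stabilizable. This holds even for instances of fixed dimensions in which $u$ is scalar, all constraint sets are full-dimensional boxes centered at the origin, and either $\sigma = 0$ or $\sigma\geq 1$. For $N\geq 2$ we may also require $\Phi = 0$, and for $N = 2$ we may require that $U,V,W$ be identity matrices.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and Proposition \ref{prop:mortal}, it suffices to compute, from $F_0,F_1$ with $d = 15$, an instance of each stated kind that simulates them. Put $D = 4F_0 - 3F_1$ and $E = 6(F_0 - F_1)$, so that
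\begin{equation}
\label{eqn:modes}
D - \tfrac{1}{2}E = F_0,\qquad D - \tfrac{2}{3}E = F_1.
\end{equation}

\emph{Case $N\geq 2$ and $\Phi = 0$.} Let $w = (a,b',b'',\hat a,\hat b)$ and $y = (y',y'',\hat y',\hat y'')$, where hatted variables are scalars and the others lie in $\mathbb{R}^d$. The state $x$ consists of $z$ and a shift register with $N-1$ cells in $\mathbb{R}^{d+1}$. At each step the first cell is set to $(z+a,\hat a)$, and every other cell copies its predecessor. Write $(s,\hat s)$ for the last cell and $\mathbf{1}$ for the vector of ones. The remaining dynamics are
\begin{equation}
\label{eqn:plant}
\begin{gathered}
z_+ = Dz + Ea\\
\begin{aligned}
y'_+ &= s + b' + u\mathbf{1}, & y''_+ &= s + b'' - u\mathbf{1}\\
\hat y'_+ &= \hat s + \hat b + u, & \hat y''_+ &= \hat s - \tfrac{3}{4}u.
\end{aligned}
\end{gathered}
\end{equation}
The constraints are $\|x\|\leq 1$, $\|w\|\leq 1$, $|u|\leq 4$, and $\|y\|\leq 8$, with $\mathcal{Y}_\Omega = \mathcal{Y}$. The follower's cost is
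\begin{equation}
\label{eqn:cost}
|y_N|^2 + \textstyle\sum_{n=0}^{N-1}|\nu_n|^2.
\end{equation}

Let $\xi_0\in\mathcal{S}$, and put $v = z_0 + a_0$ and $\bar u = u_{N-1}$. The last cell holds initial data before stage $N-1$, and it holds $(v,\hat a_0)$ at stage $N-1$. Hence $\|y_n\|\leq 7$ for $n\in[N]$, and the follower's state constraints are redundant. The only follower inputs that affect $y_N$ are $a,\hat a$ at stage $0$ and $b',b'',\hat b$ at stage $N-1$, so all others are zero at the optimum. Minimizing over the last three by (\ref{eqn:phi}) leaves the convex function
\begin{multline}
\label{eqn:reduced}
\textstyle\sum_{i=1}^d\big(\phi(v_i+\bar u) + \phi(v_i-\bar u)\big) + |a_0|^2\\
+ \phi(\hat a_0+\bar u) + (\hat a_0 - \tfrac{3}{4}\bar u)^2 + \hat a_0^2
\end{multline}
of $(a_0,\hat a_0)$. With $f$ applied entrywise, an interior point of the unit box minimizes it if and only if
\begin{align}
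&f(v+\bar u\mathbf{1}) + f(v-\bar u\mathbf{1}) + a_0 = 0\label{eqn:stat1}\\
&f(\hat a_0+\bar u) + 2\hat a_0 = \tfrac{3}{4}\bar u.\label{eqn:stat2}
\end{align}

To prove (A), let $(\xi_0,\xi_1)\in\mathcal{G}$ have norm at most $1/12$. The first cell of $\xi_1$ is $(v,\hat a_0)$, so $\|v\|,|\hat a_0|\leq 1/12$ and $\|a_0\|\leq 1/6$. Thus (\ref{eqn:stat1}) and (\ref{eqn:stat2}) hold. Since $f$ is $1$-Lipschitz, (\ref{eqn:stat2}) gives
\begin{equation}
|f(\bar u) - \tfrac{3}{4}\bar u|\leq 3|\hat a_0|\leq\tfrac{1}{4}.
\end{equation}
For $|\bar u|\leq 4$, the left side equals $\frac{1}{4}\min\{|\bar u|,4-|\bar u|\}$. Therefore $|\bar u|\leq 1$ or $|\bar u|\geq 3$. By (\ref{eqn:gate}) and (\ref{eqn:stat1}), we get $a_0 = -\frac{1}{2}z_0$ in the first case and $a_0 = -\frac{2}{3}z_0$ in the second. Now (A) follows from (\ref{eqn:modes}).

To prove (B), let $\xi_0$ be small, take $\bar u = 0$ or $\bar u = 4$, and set the other entries of $\mathbf{u}$ to zero. Then $\hat a_0 = 0$, together with $a_0 = -\frac{1}{2}z_0$ or $a_0 = -\frac{2}{3}z_0$ respectively, solves (\ref{eqn:stat1}) and (\ref{eqn:stat2}). In each case $x_1,\ldots,x_N$ are linear in $x_0$, and so the announcement is admissible. Since $u_0,b'_0,b''_0,\hat b_0$ vanish, $\xi_1$ is also linear in $x_0$. This defines $Z_0$ and $Z_1$. If $z = 0$, then $N-1$ applications of $Z_0$ empty the register, and one more sets $y = 0$.

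\emph{Case $N = 1$.} Keep the same constraints, the update of $z$, and one register cell with update $(z+a,\hat a)$. Replace the updates of $y$ by
\begin{equation}
\begin{aligned}
&y'_+ = z + a + b' + \tfrac{1}{4}u\mathbf{1}, &&\hat y'_+ = \hat a + \hat b + \tfrac{1}{4}u\\
&y''_+ = z + a + b'' - \tfrac{1}{4}u\mathbf{1}, &&\hat y''_+ = \hat a
\end{aligned}
\end{equation}
and use $\Phi$ to add $\frac{3}{2}u_0(\mathbf{1}^\T b'_0 - \mathbf{1}^\T b''_0 + \hat b_0)$ to (\ref{eqn:cost}). The constraint on $y_1$ is again redundant. Up to terms free of $w_0$, the cost equals
\begin{multline}
|y'_1 + \tfrac{3}{4}\bar u\mathbf{1}|^2 + |y''_1 - \tfrac{3}{4}\bar u\mathbf{1}|^2\\
+ (\hat y'_1 + \tfrac{3}{4}\bar u)^2 + (\hat y''_1 - \tfrac{3}{4}\bar u)^2 + |w_0|^2,
\end{multline}
which reduces to (\ref{eqn:reduced}) as before. So the proof of (A) and the values of $(a_0,\hat a_0)$ in (B) are unchanged. For small $\xi_0$, the choice $\bar u = 0$ gives $y_1 = (v/2,v/2,0,0)$. The choice $\bar u = 4$ gives $(b'_0,b''_0,\hat b_0) = (-\mathbf{1},\mathbf{1},-1)$ and $y_1 = (v,v,0,0)$. In both cases $\xi_1$ is linear in $z_0$, which proves (B).

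\emph{Case $N = 2$ with identity weights.} We modify the first instance by adding memoryless states, a device also used in \cite{lofberg2026}. Choose a rational $\epsilon>0$ such that $S = \mathbb{I} - \epsilon E^\T E$ is positive definite, and let $K = \epsilon S^{-1}E^\T D$. With $y_+$ as in (\ref{eqn:plant}), the quadratic form
\begin{multline}
q(x,\nu) = |y_+|^2 + |\nu|^2 - |a|^2 + \epsilon|z|^2\\
+ (a-Kz)^\T S(a-Kz)
\end{multline}
is nonnegative. It is positive definite, since $q = 0$ forces $z = 0$ and $\nu = 0$, and then $y_+ = 0$ forces $(s,\hat s) = 0$. Both $x_+$ and $y_+$ depend only on $(x,\nu)$. So for a large integer $\mu$, the form $\mu q - |x_+|^2 - |y_+|^2 - |\nu|^2$ is positive definite. Diagonalize it over $\mathbb{Q}$, and write each coefficient as a sum of four rational squares. This expresses it as $|C_1x + C_2\nu|^2$, where $C_1,C_2$ are rational and have a fixed number of rows.

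Add a state $\zeta$ with $\zeta_+ = C_1x + C_2\nu$. Its constraint belongs to the leader, and is a centered box large enough to contain $\zeta_+$ whenever $x$ and $\nu$ satisfy their constraints. With identity weights, the follower's cost is then $|\xi_0|^2 + \mu q(x_0,\nu_0) + \mu q(x_1,\nu_1)$. Our choice of $S$ and $K$ ensures that
\begin{equation}
(a_0-Kz_0)^\T S(a_0-Kz_0) + \epsilon|z_1|^2 - |a_0|^2
\end{equation}
depends only on $z_0$. After we divide by $\mu$ and drop terms free of $\mathbf{w}$, the cost is therefore (\ref{eqn:cost}) with two changes: The term $|y_1|^2$ is added, and $|a_1|^2$ is replaced by $(a_1-Kz_1)^\T S(a_1-Kz_1)$.

The first change affects only $b'_0,b''_0,\hat b_0$, which become $-s_0/2,-s_0/2,-\hat s_0/2$ when $u_0 = 0$. After minimizing over $a_1$, the second change adds to (\ref{eqn:reduced}) a convex function that vanishes wherever $\|Kz_1\|\leq 1$, and there $a_1 = Kz_1$. So (\ref{eqn:stat1}) and (\ref{eqn:stat2}) still characterize optimality at interior points with $\|Kz_1\|<1$, and (A) follows as before. For the announcements $(0,0)$ and $(0,4)$ and small $\xi_0$, the vectors $\nu_0$, $x_1$, $x_2$, $y_1$, and $\zeta_1$ are linear in $x_0$. Hence both announcements are admissible and define $Z_0,Z_1$. If $z = 0$, then one application of $Z_0$ sets $x = 0$, and a second sets the whole state to zero. This proves (B).
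\end{proof}

For constraints with the origin in their interior, Theorems \ref{thm:rank} and \ref{thm:undec} classify the problem by horizon and cross term. The class with $N = 1$ and $\Phi = 0$ is decided by a rank test. Every other class obtained by fixing $N$ and either allowing or forbidding $\Phi\neq 0$ is undecidable.

\section{Conclusion}

In this paper, we gave a necessary and sufficient condition for local uniform asymptotic stabilizability of BiMPC with compact polytopic constraints. We constructed a Lyapunov constraint with maximal region of attraction and nearly optimal decay rate, and finite versions that exhaust this region. For constraints with the origin in their interior, we derived a rank test that is exact for small announcements, and proved that no terminating test is exact in general. These results assume a known follower, no disturbances, and announcements that do not bind the leader. Relaxing these assumptions is left for future work.

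\begin{thebibliography}{99}

\bibitem{scattolini2009}
R.~Scattolini, ``Architectures for distributed and hierarchical model predictive control--a review,'' \emph{Journal of Process Control}, vol.~19, no.~5, pp. 723--731, 2009.

\bibitem{mintz2016}
Y.~Mintz, J.~A. Cabrera, J.~R. Pedrasa, and A.~Aswani, ``Control synthesis for bilevel linear model predictive control,'' \emph{arXiv:1611.04477}, 2016.

\bibitem{mhaskar2006}
P.~Mhaskar, N.~H. El-Farra, and P.~D. Christofides, ``Stabilization of nonlinear systems with state and control constraints using Lyapunov-based predictive control,'' \emph{Systems \& Control Letters}, vol.~55, no.~8, pp. 650--659, 2006.

\bibitem{thirugnanam2025}
A.~Thirugnanam and K.~Sreenath, ``Dynamic incentive selection for hierarchical convex model predictive control,'' \emph{arXiv:2502.04642}, 2025.

\bibitem{moriyasu2026}
R.~Moriyasu, C.~Amo~Alonso, and M.~Pavone, ``Bilevel MPC for linear systems,'' \emph{arXiv:2603.29265}, 2026.

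\bibitem{lofberg2026}
J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' \emph{arXiv:2609.09930}, 2026.

\bibitem{bemporad2002}
A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, no.~1, pp. 3--20, 2002.

\bibitem{fiacchini2014}
M.~Fiacchini and M.~Jungers, ``Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: A set-theory approach,'' \emph{Automatica}, vol.~50, no.~1, pp. 75--83, 2014.

\bibitem{jungers2017}
R.~M. Jungers and P.~Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' \emph{SIAM Journal on Control and Optimization}, vol.~55, no.~2, pp. 1179--1198, 2017.

\bibitem{noroozi2019}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, and F.~R. Wirth, ``Control of discrete-time nonlinear systems via finite-step control Lyapunov functions,'' \emph{arXiv:1908.09660}, 2019.

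\bibitem{michalska1993}
H.~Michalska and D.~Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE TAC}, vol.~38, no.~11, pp. 1623--1633, 1993.

\bibitem{tomizuka1975}
M.~Tomizuka and D.~E. Whitney, ``Optimal discrete finite preview problems (why and how is future information important?),'' \emph{Journal of Dynamic Systems, Measurement, and Control}, vol.~97, no.~4, pp. 319--325, 1975.

\bibitem{tsitsiklis1997}
J.~N. Tsitsiklis and V.~D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~10, pp. 31--40, 1997.

\bibitem{cassaigne2014}
J.~Cassaigne, V.~Halava, T.~Harju, and F.~Nicolas, ``Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more,'' \emph{arXiv:1404.0644}, 2014.

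\end{thebibliography}

\end{document}
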